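# A SHORT PROOF OF THE LINEAR PROGRAMMING APPROXIMATION OF MATHER'S PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Granieri's theorem that a sequence of finite dimensional linear programs Γ-converges to Mather's problem on the flat torus. The Lagrangian need only be continuous and superlinear, and the recovery sequence is given by one formula. The accompanying statement on the convergence of the minima is false as published. We give a counterexample, and prove the statement after multiplying the Lagrangian by an explicit constant which depends on the Lagrangian and on the homology class. For the maximum norm, we determine exactly when it holds without rescaling.

**Mathematics Subject Classification.** 37J51, 49J45, 90C05.

**Keywords and phrases.** Mather measures, closed measures, Γ-convergence, linear programming.

## 1. INTRODUCTION

Mather's minimizing measures [7] solve a linear problem under linear constraints. This point of view was developed by Evans and Gomes [4], and it led Granieri [6] to approximate the problem by linear programs on a grid in phase space. The main difficulty is to move a closed measure onto the grid so that the discrete constraints hold exactly. In this paper we do so by an explicit averaging.

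### 1.1. Mather's problem

Let $M=\mathbb T^N$ and $TM=\mathbb T^N\times\mathbb R^N$. Fix $Q\in\mathbb R^N$ and a norm $|\cdot|$ on $\mathbb R^N$. Throughout, $L:TM\to\mathbb R$ is continuous and superlinear in $v$, uniformly in $x$. As in [6], we add a constant so that $L(0,0)=0$. We put $B=-\min L\ge0$.

For $z=(u,w,P)\in C^1(M)\times\mathbb R\times\mathbb R^N$ set
$$\ell_z(x,v)=w+\langle P+Du(x),v\rangle,\qquad b(z)=w+\langle P,Q\rangle .$$
Let $\mathcal M_c$ be the space of finite signed measures on $TM$ with compact support. Let $K$ be the set of nonnegative $\mu\in\mathcal M_c$ such that
$$\int\ell_z\,d\mu=b(z)\quad\text{for every }z. \tag{1.1}$$
Varying $u$, $w$ and $P$ separately, we see that (1.1) says that $\mu$ is closed, has mass one, and has homology class $\int v\,d\mu=Q$. For instance, $dx\otimes\delta_Q\in K$. Mather's problem is the minimization on $\mathcal M_c$ of
$$\mathbb P(\mu)=\int L\,d\mu\quad\text{if }\mu\in K,\qquad \mathbb P(\mu)=+\infty\quad\text{otherwise}.$$

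### 1.2. Linear programming problems

The following classical result [8, Ch. 7] is needed to study the minima, but not for the Γ-convergence.

**Theorem 1.1** (duality and slackness). *Suppose that the finite dimensional problem $\min\{\langle c,x\rangle: x\ge0,\ Ax=b\}$ is feasible and bounded below. Then this problem and its dual $\max\{\langle b,y\rangle:A^ty\le c\}$ both have solutions, with the same value. For any pair of solutions, $(A^ty)_k=c_k$ whenever $x_k>0$.*

### 1.3. Description of the results

The approximation result of [6] has two parts.

The first is the Γ-convergence of the discrete functionals $\mathbb P_n$ to $\mathbb P$ [6, Thm. 2.1]. We prove it in full as Theorem 2.1, without the smoothness and convexity of $L$ assumed there. The original proof, which is the only one we know, samples a measure on cubes and then repairs the three constraints in turn. It uses an auxiliary linear program and its dual, Lipschitz extension, the Ascoli–Arzelà theorem and two applications of the Banach–Steinhaus theorem. Our discrete measure satisfies all the constraints from the start, as one summation by parts shows. For the easier lower bound we follow the plan of [6].

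The second part is the convergence of the minima [6, Thm. 2.2]. *This statement is false as published* (Example 2.1). Its proof begins by normalizing the size of $L$. We show that the statement is true under a different normalization, which depends on $Q$, and that the discrete minimizers themselves then converge along subsequences (Theorem 2.2). Multiplying $L$ by a positive constant does not change its minimizing measures, so every Mather problem is covered. Section 3, which is not needed for these results, computes the limit of the minima for the maximum norm without any normalization.

Several ingredients are known. Gigli and Maas [5, Sect. 3.1] discretize the continuity equation on the torus by smoothing, and then integrating masses over cells and fluxes over faces. This is the construction closest to ours. The derivative identity in (2.6) is the usual differentiation rule for B-splines [3]. What we add is to multiply each velocity component by the ratio of the flux weight to the mass weight, using a kernel for which this ratio tends uniformly to one.

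Convergence of discrete Mather measures for other schemes is proved by Averboukh [1] and by Camilli and Mendico [2]. Like them, we bound the minimizing velocities through a gradient bound for a discrete Hamilton–Jacobi problem. The use of slackness in Mather theory goes back to [4].

## 2. DISCRETE APPROXIMATION OF MATHER'S PROBLEM

We use the convergence introduced in [6].

**Definition 2.1.** In $\mathcal M_c$ we write $\mu_n\rightharpoonup\mu$ if $\int f\,d\mu_n\to\int f\,d\mu$ for every $f\in C_c(TM)$ and for $f=|v|$.

### 2.1. The discrete functional $\mathbb P_n$

The grids are $I=(\frac1n\mathbb Z/\mathbb Z)^N$ and $J=\frac1n\mathbb Z^N\cap[-n,n]^N$. Let $C_n$ be the set of measures $\mu=\sum_{I\times J}\mu_{i,j}\delta_{i,j}$ such that $\mu_{i,j}\ge0$ for $(i,j)\neq(0,0)$ and
$$\sum_{i,j}\mu_{i,j}=1,\qquad\sum_{i,j}j\,\mu_{i,j}=Q,\qquad\sum_j\sum_{h=1}^Nj_h(\mu_{i-e_h/n,j}-\mu_{i,j})=0\quad(i\in I).$$
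For $y:I\to\mathbb R$ and $z=(y,w,P)$ put
$$D^n_hy(i)=n\big(y(i+e_h/n)-y(i)\big),\qquad\ell^n_z(i,j)=w+\langle P+D^ny(i),j\rangle .$$
By summation by parts, the three equality constraints are equivalent to
$$\int\ell^n_z\,d\mu=b(z)\quad\text{for every }z=(y,w,P). \tag{2.1}$$

Fix positive numbers $\omega_n\to+\infty$. They are denoted by $O(n)$ in [6], where the further condition $\omega_n/n\to0$ is imposed; we do not need it. Set
$$a(\mu)=\max(-\mu_{0,0},0),\qquad L_n(x,v)=\begin{cases}|v|&\text{if }|v|=n,\\ L(x,v)&\text{otherwise.}\end{cases}$$
The functional of [6, (2.3)–(2.4)] is
$$\mathbb P_n(\mu)=\int L_n\,d\mu+\omega_na(\mu)\quad\text{if }\mu\in C_n,\qquad\mathbb P_n(\mu)=+\infty\quad\text{otherwise}.$$
For $\mu\in C_n$, the positive part $\mu^+=\mu+a(\mu)\delta_{0,0}$ has mass $1+a(\mu)$. Since $L_n\ge-B$ and $L_n(0,0)=0$, we get
$$\mathbb P_n(\mu)=\int L_n\,d\mu^++\omega_na(\mu)\ge-B+(\omega_n-B)\,a(\mu). \tag{2.2}$$

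### 2.2. Approximation

**Theorem 2.1.** *Let $L$ be continuous and superlinear, with $L(0,0)=0$. For every $Q$, the functionals $\mathbb P_n$ Γ-converge to $\mathbb P$ on $\mathcal M_c$ with respect to $\rightharpoonup$.*

The two halves of this statement are Lemmas 2.1 and 2.3.

**Lemma 2.1.** *If $\mu_n\rightharpoonup\mu$, then $\mathbb P(\mu)\le\liminf\mathbb P_n(\mu_n)$. The same holds along subsequences.*

*Proof.* Passing to a subsequence which realizes the lower limit, we may suppose that $\mathbb P_n(\mu_n)$ is bounded above. Then $a(\mu_n)\to0$ by (2.2). Hence $\mu_n^+\rightharpoonup\mu$ and $\mu\ge0$.

Choose $\chi\in C_c(TM)$ with $0\le\chi\le1$ and $\chi=1$ on the compact set $\operatorname{supp}\mu\cup\{|v|\le1\}\cup\{L\le0\}$. By Definition 2.1,
$$\int(1-\chi)|v|\,d\mu_n^+\to\int(1-\chi)|v|\,d\mu=0 .$$
Fix $z=(u,w,P)$ with $u\in C^1(M)$. Since $(1-\chi)|\ell_z|$ is at most a constant times $(1-\chi)|v|$, we have $\int\ell_z\,d\mu_n^+\to\int\ell_z\,d\mu$. Moreover $D^nu-Du\to0$ uniformly, and $\int|v|\,d\mu_n^+$ is bounded. So (2.1) gives
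$$\int\ell_z\,d\mu=\lim\int\ell_z^n\,d\mu_n^+=\lim\big(b(z)+w\,a(\mu_n)\big)=b(z).$$
Thus $\mu\in K$. For large $n$ the function $\chi$ vanishes on $\{|v|=n\}$, so that $L_n\ge\chi L$ everywhere. Therefore
$$\mathbb P_n(\mu_n)\ge\int\chi L\,d\mu_n^+\to\mathbb P(\mu).\qquad\square$$

For the upper bound we distribute each point $(x,v)$ over the grid, in such a way that discrete test functions average to continuous ones.

**Lemma 2.2.** *For each $n$ there are continuous functions $k_{i,j}\ge0$ on $TM$, indexed by $I\times\frac1n\mathbb Z^N$ and with sum one, which have the following properties. Write $T_nf=\sum_{i,j}f(i,j)\,k_{i,j}$.*

(a) *$k_{i,j}(x,v)=0$ unless $|j-v|_\infty\le(e^{1/\sqrt n}-1)|v|_\infty+1/n$.*

(b) *$T_nf\to f$ uniformly on compact sets, for every continuous $f$.*

(c) *For every $y:I\to\mathbb R$ there is $u\in C^1(M)$ such that $T_n\ell^n_{(y,w,P)}=\ell_{(u,w,P)}$ for all $w,P$.*

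*Proof.* Let $d(t)=\operatorname{dist}(t,\mathbb Z)$, and let $\eta(t)=c_ne^{-\sqrt n\,d(t)}$ have integral one on $\mathbb T$. Then $c_n\le2\sqrt n$. Put
$$q(t)=\int_{t-1/n}^t\eta,\qquad p(t)=n\int_t^{t+1/n}q,\qquad r=\frac qp,\qquad\tau(s)=\max(1-n|s|,0),$$
and define
$$k_{i,j}(x,v)=\prod_{h=1}^Np(x_h-i_h)\;\tau\big(r(x_h-i_h)\,v_h-j_h\big). \tag{2.3}$$

We record three facts in one variable. First, $\tau$ gives the weights of linear interpolation:
$$\sum_{m\in\frac1n\mathbb Z}\tau(s-m)=1,\qquad\sum_{m\in\frac1n\mathbb Z}m\,\tau(s-m)=s. \tag{2.4}$$
Second, $\eta(t+s)\le e^{\sqrt n|s|}\eta(t)$ for all $s,t$, and $q$ inherits this inequality. Now $p(t)$ is an average of $q$, and $np(t)$ is an average of $\eta$, over points within $1/n$ of $t$. Hence
$$e^{-1/\sqrt n}\le r\le e^{1/\sqrt n},\qquad np\le e\,\eta . \tag{2.5}$$
Third, $n$ consecutive intervals of length $1/n$ tile the circle. Together with the definition of $p$, this gives
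$$\sum_{m\in\frac1n\mathbb Z/\mathbb Z}q(t-m)=\sum_{m\in\frac1n\mathbb Z/\mathbb Z}p(t-m)=1,\qquad p'(t)=n\big(q(t+1/n)-q(t)\big). \tag{2.6}$$

By (2.4) and (2.6), the $k_{i,j}$ have sum one. Property (a) follows from the bound on $r$.

For (b), let $(x,v)$ range over a compact set. By (a), the points $(i,j)$ of positive weight stay in a fixed compact set, and $j-v\to0$ uniformly. Given $\delta>0$, by (2.5) the points with $d(x_h-i_h)\ge\delta$ for some $h$ have total weight at most $2eN\sqrt n\,e^{-\delta\sqrt n}$, which tends to zero. Since $f$ is bounded and uniformly continuous on compact sets, (b) follows.

For (c), let $\pi_i(x)=\prod_lp(x_l-i_l)$. Let $\pi_{i,h}(x)=r(x_h-i_h)\pi_i(x)$, which is the same product with $q$ in place of $p$ in the $h$-th factor. By (2.4) and (2.6),
$$\sum_jk_{i,j}=\pi_i,\qquad\sum_jj_hk_{i,j}=v_h\pi_{i,h},\qquad\sum_i\pi_{i,h}=1,\qquad\partial_h\pi_i=n(\pi_{i-e_h/n,h}-\pi_{i,h}).$$
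Take $u=\sum_iy(i)\pi_i$. Summation by parts gives
$$P_h+\partial_hu=\sum_i\big(P_h+D_h^ny(i)\big)\pi_{i,h}. \tag{2.7}$$
Multiplying by $v_h$, summing over $h$ and adding $w$, we obtain (c). $\square$

**Lemma 2.3.** *For every $\mu\in\mathcal M_c$ there is a sequence $\mu_n\rightharpoonup\mu$ with $\mathbb P_n(\mu_n)\to\mathbb P(\mu)$.*

*Proof.* If $\mu\notin K$, the constant sequence works by Lemma 2.1. If $\mu\in K$, set
$$\mu_n=\sum_{i,j}\Big(\int k_{i,j}\,d\mu\Big)\delta_{i,j},\qquad\text{so that}\qquad\int f\,d\mu_n=\int T_nf\,d\mu .$$
These are probability measures, and by (a) their supports lie in a fixed compact set. For large $n$ they are therefore carried by $I\times J$ and do not charge $\{|v|=n\}$. By (c) and (1.1) they satisfy (2.1). Hence $\mu_n\in C_n$ and $\mathbb P_n(\mu_n)=\int L\,d\mu_n$. Finally, (b) gives $\int f\,d\mu_n\to\int f\,d\mu$ for every continuous $f$, including $|v|$ and $L$. $\square$

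This completes the proof of Theorem 2.1.

### 2.3. Convergence of the minimizers

Theorem 2.2 of [6] makes two assertions. Some sequence of discrete measures converges to a minimizer of $\mathbb P$, and $\min\mathbb P_n\to\min\mathbb P$ along a subsequence. The second can fail, because momentum carried on $\{|v|=n\}$ has only a linear cost.

**Example 2.1.** Let $N=1$, $L=v^2/2$ and $Q=3$. This Lagrangian satisfies all the hypotheses of [6], as well as the normalization $0\le\max_{|v|=1}L\le1/\sqrt N$ made in the proof there. By Jensen's inequality, $\min\mathbb P=9/2$. For $n\ge3$ and every $i\in I$ put
$$\mu_{i,0}=\frac1n\Big(1-\frac3n\Big),\qquad\mu_{i,n}=\frac3{n^2},$$
and let the other coefficients vanish. Then $\mu\in C_n$, and
$$\min\mathbb P_n\le\mathbb P_n(\mu)=3<\tfrac92 .$$

The argument in [6] breaks down because it restores the momentum by atoms on $\{|v|=n\}$, and afterwards takes the supports to lie in one compact set.

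To state a correct normalization, fix an integer $\rho\ge\max(1,2|Q|_\infty)$ and set
$$S=\max_{x\in M,\ |v|_\infty\le\rho}L(x,v),\qquad\Lambda=\frac{2(S+B)}\rho\,\max_{|v|=1}|v|_\infty .$$
Multiplying $L$ by a positive constant multiplies $\Lambda$ by the same constant. Thus $\Lambda<1$ can always be arranged, for instance by replacing $L$ with $L/(1+\Lambda)$.

**Theorem 2.2.** *Let $L$ be as in Theorem 2.1, and assume $\Lambda<1$. For large $n$ the functional $\mathbb P_n$ has minimizers, and each of them is a probability measure supported in the compact set $\{L\le|v|\}$. Every sequence of minimizers has a subsequence which converges, in the sense of Definition 2.1, to a minimizer of $\mathbb P$. Moreover $\min\mathbb P_n\to\min\mathbb P$.*

We first bound the dual solutions. This step does not require $\Lambda<1$.

**Lemma 2.4.** *For large $n$ the minimum $m_n$ of $\mathbb P_n$ is attained, and*
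$$m_n=\max\{b(z):\ z=(y,w,P),\ \ \ell_z^n\le L_n\text{ on }I\times J,\ \ -w\le\omega_n\}. \tag{2.8}$$
*Every maximizer satisfies*
$$-S-2B\le w\le0,\qquad\max_i|P+D^ny(i)|_1\le2(S+B)/\rho .$$

*Proof.* Write $\mu=\nu-a\delta_{0,0}$ with $\nu\ge0$ and $a\ge0$. Minimizing $\mathbb P_n$ amounts to minimizing $\int L_n\,d\nu+\omega_na$ under (2.1), since the cheapest representation of $\mu$ has $a=a(\mu)$. For large $n$ this linear program is feasible by Lemma 2.3, and its value is at least $-B$ by (2.2). Its dual is (2.8), so Theorem 1.1 applies.

Let $z$ be a maximizer, and put $X=\max_i|P+D^ny(i)|_1$. The constraint at $(0,0)$ gives $w\le0$. For large $n$, the constraints at $j\in\{-\rho,\rho\}^N$ give
$$w+\rho X\le S .$$
The mean of $P+D^ny$ over $I$ is $P$. Hence $|P|_1\le X$, and
$$-B\le m_n=w+\langle P,Q\rangle\le w+\rho X/2 .$$
These two inequalities yield $\rho X/2\le S+B$, and then $w\ge-S-2B$. $\square$

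*Proof of Theorem 2.2.* Let $\mu_n$ minimize $\mathbb P_n$, and let $z$ solve (2.8). For large $n$ we have $-w\le S+2B<\omega_n$, so slackness gives $a(\mu_n)=0$. At every point charged by $\mu_n$, slackness and Lemma 2.4 give
$$L_n(i,j)=\ell_z^n(i,j)\le\Lambda|j| . \tag{2.9}$$
As $\Lambda<1$, this excludes $|j|=n$. Hence $\mu_n$ is a probability measure on $\{L\le|v|\}$.

By compactness, every subsequence has a further subsequence with $\mu_n\rightharpoonup\mu$ for some $\mu\in\mathcal M_c$. Along it, Lemmas 2.1 and 2.3 give
$$\mathbb P(\mu)\le\liminf m_n\le\limsup m_n\le\inf\mathbb P .$$
So $\mu$ minimizes $\mathbb P$, and the whole sequence $m_n$ tends to $\min\mathbb P$. $\square$

**Remark 2.1.** Instead of rescaling $L$, one may replace $L_n$ by $L$ in the definition of $\mathbb P_n$. The proofs above apply unchanged, and (2.9) confines the minimizers to the compact set $\{L\le\Lambda|v|\}$. For this modified functional, the convergence statements of Theorem 2.2 hold for every value of $\Lambda$.

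## 3. THE LIMIT OF THE DUAL PROBLEMS

In this section $|\cdot|$ is the maximum norm, as suggested in [6], and $\Lambda$ is arbitrary. The dual of Mather's problem maximizes $b(z)$ under the constraint $\ell_z\le L$ (see [4]). The linear cost on $\{|v|=n\}$ adds a gradient constraint in the limit. Define
$$\mathcal D_1=\sup\{b(z):\ z=(u,w,P),\ u\in C^1(M),\ \ \ell_z\le L,\ \ |P+Du|_1\le1\}.$$
The triple $(0,-B,0)$ is admissible, and every admissible triple has $w\le0$ and $|P|_1\le1$. Hence $-B\le\mathcal D_1\le|Q|$.

**Theorem 3.1.** *Let $L$ be as in Theorem 2.1, and let $|\cdot|$ be the maximum norm. Then $m_n\to\mathcal D_1$. Consequently, the conclusion of [6, Thm. 2.2] holds if and only if $\mathcal D_1=\min\mathbb P$.*

*Proof.* Let $z=(u,w,P)$ be admissible for $\mathcal D_1$. Then $\ell_z\le L$ and $\ell_z\le|v|$, so $\ell_z\le L_n$. Choose $B'\ge0$ with $|v|\le L+B'$, and let $\varepsilon_n=\max_I|D^nu-Du|_1$, which tends to zero. On $I\times J$ we have
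$$\ell_z^n\le L_n+\varepsilon_n|j|\le(1+\varepsilon_n)L_n+\varepsilon_nB' .$$
Thus $(u,\,w-\varepsilon_nB',\,P)/(1+\varepsilon_n)$ is admissible in (2.8) for large $n$. This proves $\liminf m_n\ge\mathcal D_1$.

Conversely, let $(y_n,w_n,P_n)$ solve (2.8). The constraints at $j\in\{-n,n\}^N$ and Lemma 2.4 give
$$|P_n+D^ny_n|_1\le1-w_n/n\le1+(S+2B)/n .$$
Let $u_n$ be the function associated with $y_n$ in Lemma 2.2(c), and put $z_n=(u_n,w_n,P_n)$. By (2.7) and (2.5),
$$|P_n+Du_n|_1\le\theta_n:=e^{1/\sqrt n}\big(1+(S+2B)/n\big),\qquad\theta_n\to1 .$$
Fix $R$ such that $L\ge2|v|$ for $|v|\ge R$, and let $n$ be large. For $|v|\ge R$ we have $\ell_{z_n}\le\theta_n|v|\le L$. For $|v|\le R$, Lemma 2.2 gives
$$\ell_{z_n}=T_n\ell^n_{(y_n,w_n,P_n)}\le T_nL\le L+\varepsilon_n',$$
where $0\le\varepsilon'_n\to0$. Put $\sigma_n=\varepsilon_n'+(\theta_n-1)B$. Since $L\ge-B$, we obtain $\ell_{z_n}\le\theta_nL+\sigma_n$ on $TM$. So $(u_n,\,w_n-\sigma_n,\,P_n)/\theta_n$ is admissible for $\mathcal D_1$, and
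$$m_n\le\theta_n\mathcal D_1+\sigma_n\to\mathcal D_1 .$$

Finally, $\mathbb P$ always has a minimizer, by Theorem 2.2 applied to a multiple of $L$. By Lemma 2.3 this minimizer is a limit of discrete measures. The first assertion of [6, Thm. 2.2] is therefore always true, and the second holds exactly when $\mathcal D_1=\min\mathbb P$. $\square$

Superlinearity gives $\min\mathbb P\ge2|Q|-c$ with $c$ independent of $Q$, whereas $\mathcal D_1\le|Q|$. For every fixed Lagrangian, the minima therefore converge to the wrong value once $|Q|$ is large. In particular, the dependence on $Q$ of the normalization in Theorem 2.2 cannot be removed.
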